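\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sM}{\mathsf M}
\newcommand{\Var}{\operatorname{Var}}
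\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}

\title[Minimax rates and efficient inference for semigroup blocks]
{Minimax Rates and Efficient Inference for Semigroup Blocks of Periodic Elliptic Switching Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A semigroup block of a switching diffusion is a regime-specific forecast from a given starting point. We study its estimation at a fixed horizon from a stationary path on the $d$-torus, observed with its regime over a time span $T$ at a mesh $\Delta$ that divides the horizon. The diffusion is uniformly elliptic, the switching rates are bounded away from zero, and the probe is smooth, nonnegative and nonzero. Suppose that the drift and rates are $s$-H\"older and the diffusion matrix is $(s+1)$-H\"older, with noninteger $s>\max\{0,d/2-2\}$. We prove that the minimax rate, uniformly in the mesh, is
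\[
\rho_d(T)+(\Delta^2/T)^{(s+2)/(2s+4+d)},
\]
where $\rho_d(T)$ is $T^{-1/2}$ for $d\le3$, $(\log T/T)^{1/2}$ for $d=4$, and $T^{-(s+2)/(2s+d)}$ for $d\ge5$. For $d\le3$ the parametric rate needs no smoothness of the drift or rates. If these are only bounded and measurable, the diffusion matrix is Lipschitz, and $T\Delta^\alpha\to0$ for some $\alpha<8/d$, we obtain a root-$T$ asymptotically normal and efficient estimator with a consistent variance estimate. The exponent $8/d$ cannot be increased.
\end{abstract}
\maketitle

\section{Introduction}

In a switching diffusion, the dynamics of a continuous state depend on a finite regime, and the regime changes at rates that depend on the state; see \cite{YZ}. Such models are fitted largely in order to forecast. One wants the probability of being in a given regime at a future date, or the expected payoff in that regime, starting from the present state.

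We consider a process $Z=(X,\Lambda)$ with
\begin{equation}\label{eq:model}
dX_t=b(X_t,\Lambda_t)\,dt+\sigma(X_t,\Lambda_t)\,dW_t,
\end{equation}
where $\Lambda$ jumps from $\ell$ to $\ell'$ at rate $q_{\ell\ell'}(X_t)$. The coefficients $a=\sigma\sigma^\top$, $b$ and $q$ are all unknown. The forecasts are the semigroup blocks
\[
P_t^{ij}g(x)=\E\bigl[g(X_t)\mathbf 1_{\{\Lambda_t=j\}}\mid X_0=x,\Lambda_0=i\bigr].
\]
Their pointwise estimation from $Z_0,Z_\Delta,\dots,Z_{n\Delta}$ was introduced by Cheng \cite{Cheng}. At a fixed mesh, he estimates $P^{ij}_\Delta g(x)$ by local polynomials at the regression rate. Under shrinking meshes, he estimates the first two Taylor coefficients of $t\mapsto P_t^{ij}g(x)$, which describe the block at vanishing horizons. Neither theory says how well one can forecast a month ahead from daily data.

We answer this question for periodic, uniformly elliptic models with rates bounded away from zero. Normalize the horizon to one, let $1/\Delta$ be an integer, and put $T=n\Delta$. Let $b,q\in C^s$ and $a\in C^{s+1}$, with noninteger $s>\max\{0,d/2-2\}$, and let $g\in C^{s+2}$ be nonnegative and nonzero. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax risk for $P_1^{ij}g(x)$ has the exact order
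\begin{equation}\label{eq:rate}
\rho_d(T)+\Bigl(\frac{\Delta^2}{T}\Bigr)^{\frac{s+2}{2s+4+d}},
\qquad
\rho_d(T):=
\begin{cases}
T^{-1/2},& d\le3,\\
(\log T/T)^{1/2},& d=4,\\
T^{-(s+2)/(2s+d)},& d\ge5.
\end{cases}
\end{equation}
At $\Delta=1$ this is the regression rate. On finer meshes it improves, and it becomes parametric exactly when $d\le3$ and $T\Delta^{4(s+2)/d}$ is bounded. The first term reflects the Green function, through which the coefficients act on the forecast: its singularity at $x$ is square integrable only for $d\le3$. The second term is the cost of the first sampling step out of $x$.

For $d\le3$ we also treat $s=0$, meaning that $b$ and $q$ are merely bounded and measurable and $a$ is Lipschitz. The values $b(x,i)$ and $q_{ij}(x)$ are then not even identified. Nevertheless, if $T\Delta^\alpha\to0$ for some $\alpha<8/d$, the forecast from $(x,i)$ has an efficient root-$T$ estimator with a consistent variance estimate (Theorem~\ref{thm:clt}, Corollary~\ref{cor:student} and Proposition~\ref{prop:eff}). The familiar condition $n\Delta^3\to0$ is therefore enough.

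To our knowledge, the rate \eqref{eq:rate} and the limit theorem for measurable coefficients are new. The closest result is the Bernstein--von Mises theorem of Nickl and Ray \cite{NR} for a periodic drift in dimension $d\le3$. Their test functions may have Green-type singularities, so a linearization of their theorem suggests the root-$T$ rate in their setting. That setting has a continuous record, unit diffusion, no switching, and a smooth drift, with more than four derivatives when $d=3$. Kristensen \cite{Kr} derives limit laws for solutions of parabolic equations with estimated coefficients. Mou \cite{Mou} bounds the Sobolev error of temporal-difference estimates of a discounted value function under smooth coefficients. In discrete time, Chen, Yang and Hafner \cite{CYH} show that multistage smoothing improves on direct nonparametric prediction. Fixed-mesh minimax results for coefficients and transition operators are in \cite{GHR,Ni}. For the invariant density, a similar gain over the usual rate is well known, with critical dimension two; see \cite{Ku,DR}.

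Our estimator fits a model by minimum distance and then applies a one-step correction. The correction has the doubly robust form used for Markov decision processes by Kallus and Uehara \cite{KU}. The fitted moments are localized increments as in \cite{Cheng}, in the tradition of \cite{HS}. The use of both time directions in variance bounds goes back to Lyons and Zheng \cite{LZ}. Three ingredients are specific to our problem. The first is a fluctuation bound that is uniform over probes and over the ratio of mesh to spatial scale. The second is a distance whose weights follow the wavelet coefficients of the heat kernel from $(x,i)$. The third is a switching submodel in which both the forecast and the transition law are exactly affine in the unknown rate.

Sections~\ref{sec:model} and~\ref{sec:prelim} give the model and its regularity. Section~\ref{sec:est} constructs the estimator. Sections~\ref{sec:minimax} and~\ref{sec:clt} prove the minimax and distributional results, and Sections~\ref{sec:example} and~\ref{sec:disc} contain an example and a discussion. The appendix states the classical PDE estimates that we use.

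\section{Model and observation scheme}\label{sec:model}

Constants in $\lesssim$ and $\asymp$, and the positive constants $c,C$, may depend on the dimension, the number of regimes, the coefficient class, the probe and the fixed tuning choices. They never depend on the member of the class, on $n$ or on $\Delta$.

\subsection*{Periodic switching diffusion}
Let $\T^d=\mathbb R^d/\mathbb Z^d$, with distance $|y-y'|$. Let $S=\{1,\dots,m\}$, $m\ge2$, and equip $E=\T^d\times S$ with the product of Lebesgue and counting measure. We write $z=(y,\ell)$ for points of $E$. For $\theta=(a,b,q)$, the generator is
\begin{equation}\label{eq:gen}
\cL F(y,\ell)=\tfrac12\tr(a\nabla^2F)(y,\ell)+(b^\top\nabla F)(y,\ell)
+\sum_{\ell'\ne\ell}q_{\ell\ell'}(y)\{F(y,\ell')-F(y,\ell)\}.
\end{equation}
Let $P_t$ be its semigroup and put $\Gamma F:=\cL(F^2)-2F\cL F$. Let $\bar N^{\ell'}_t$ be the number of jumps into regime $\ell'$ up to time $t$, minus its compensator.

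For noninteger $\alpha>0$, $\|\cdot\|_\alpha$ is the H\"older norm, maximized over regimes. We write $\|\cdot\|_0$ for the supremum norm on bounded Borel functions and $\|\cdot\|_1$ for the Lipschitz norm.

\subsection*{Observation scheme}
The process starts from its invariant law $\nu$. We observe $Z_{k\Delta}$, $0\le k\le n$, where $1/\Delta$ is a positive integer and $T:=n\Delta\ge3$. The interior grid of the forecast interval is
\[
\cG:=\{\Delta,2\Delta,\dots,1-\Delta\},
\]
which is empty when $\Delta=1$. Any other fixed horizon reduces to one by rescaling time.

\subsection*{Block functional}
Fix $z_0=(x,i)\in E$, $j\in S$ and a probe $g$. Put $f(y,\ell):=g(y)\mathbf 1_{\{\ell=j\}}$ and $u_t:=P_tf$. The target is $P_1^{ij}g(x)=u_1(z_0)$.

\section{Assumptions and preliminaries}\label{sec:prelim}

\begin{assumption}[Coefficient class]\label{A1}
The index $s$ is zero or a positive noninteger, and $C_0\ge2$. The parameter belongs to the class $\Theta$ of all $(a,b,q)$ such that, entrywise in the norms,
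\[
C_0^{-1}I\le a\le C_0I,\qquad \|a\|_{s+1}\le C_0,\qquad \|b\|_s\le C_0,\qquad
\|q_{\ell\ell'}\|_s\le C_0,\qquad q_{\ell\ell'}\ge C_0^{-1}
\]
for $\ell\ne\ell'$. The probe satisfies $g\in C^{s+2}(\T^d)$.
\end{assumption}

Each fixed-regime martingale problem is well posed \cite{SV}. Since the rates are bounded, concatenation at the switching times gives a weak solution of \eqref{eq:model}, unique in law. The next assumption is used everywhere except in the lower bound.

\begin{assumption}[Smoothness and dimension]\label{A2}
We have $s>d/2-2$.
\end{assumption}

This is no restriction for $d\le3$, and it only excludes $s=0$ for $d=4$. We fix exponents as follows.
\begin{itemize}
\item If $s>0$, put $\eps=0$ and $\beta=s+2$, and choose a noninteger $\gamma\in(\max\{2,d/2\},\beta)$.
\item If $s=0$, choose any $\eps\in(0,1/2)$, and put $\beta=2-\eps/4$ and $\gamma=2-\eps/2$.
\end{itemize}
In both cases $\max\{3/2,d/2\}<\gamma<\beta$ and $\gamma\wedge2=2-\eps/2$. Put $\eta:=1-\gamma/\beta$, so that
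\begin{equation}\label{eq:interp}
\|F\|_\gamma\lesssim\|F\|_0^{\eta}\|F\|_\beta^{1-\eta}.
\end{equation}

\subsection*{Densities and time reversal}

\begin{lemma}[Transition and stationary densities]\label{lem:dens}
For $0<t\le2$, the transition density satisfies
\begin{equation}\label{eq:gauss}
p_t(z,z')\lesssim t^{-d/2}e^{-c|y-y'|^2/t},\qquad p_1(z,z')\gtrsim1.
\end{equation}
The invariant law is unique and has a density $\varpi\asymp1$. This density is bounded in $W^{1,p}$ for every $p<\infty$, and in $C^{s+1}$ if $s>0$. Moreover,
\begin{equation}\label{eq:gap}
\|P_tF\|_{L^2(\nu)}\lesssim e^{-ct}\|F\|_{L^2(\nu)},\qquad t\ge0,\quad \nu(F)=0.
\end{equation}
The adjoint $P_t^*$ of $P_t$ in $L^2(\nu)$ is generated by the operator $\cL^*$ of the form \eqref{eq:gen} with coefficients
\[
a,\qquad b^*=\varpi^{-1}\dv(a\varpi)-b,\qquad
q^*_{\ell\ell'}=q_{\ell'\ell}\,\varpi(\cdot,\ell')/\varpi(\cdot,\ell).
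\]
\end{lemma}

\begin{proof}
Expand $p_t$ according to the number of switches. By (R1) in the appendix, all fixed-regime densities are bounded by a multiple of one periodized Gaussian kernel. The term with $k$ switches is therefore at most $C^{k+1}t^k/k!$ times that kernel, which gives the upper bound. The terms with zero and one switch give the lower bound. Doeblin's theorem now gives uniqueness of $\nu$ and exponential convergence in the supremum norm, and invariance gives $\varpi\asymp1$. Since $P_1$ maps $L^2(\nu)$ boundedly into $L^\infty$, \eqref{eq:gap} follows. The regularity of $\varpi$ is (R3).

Expanding $\nu(\cL(FF'))=0$ and integrating by parts gives $\nu(F'\cL F)=\nu(F\cL^*F')$ for $F,F'\in W^{2,p}$, with $p$ large. Hence the solution of the Cauchy problem for $\cL^*$ provided by (R2) is given by $P_t^*$.
\end{proof}

The stationary time-reversed process is Markov with semigroup $P_t^*$, and \eqref{eq:gap} holds for it too. By \eqref{eq:gauss} and the bound on the rates,
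\begin{equation}\label{eq:move}
\E_z|F(Z_t)-F(z)|\lesssim t^{\alpha/2}\|F\|_\alpha,\qquad 0<\alpha\le1,\quad t\le2.
\end{equation}

\subsection*{Regularity of the forecasts}
For a family $v=(v_t)_{0\le t\le1}$ of functions on $E$, absolutely continuous in $t$, define
\[
\|v\|_{\cU}:=\sup_{0<t\le1}\bigl\{\|v_t\|_\gamma+t^{1-\eta/2}\|\partial_tv_t\|_\gamma\bigr\}.
\]

\begin{lemma}[Forecast regularity]\label{lem:u}
For $0<t\le2$,
\begin{equation}\label{eq:smooth}
\|P_tF\|_\beta\lesssim t^{-\beta/2}\|F\|_0,\qquad \|P_tF\|_\beta\lesssim\|F\|_\beta .
\end{equation}
Moreover, $\|u_t\|_\beta+\|\partial_tu_t\|_0+t\|\partial_tu_t\|_\beta\lesssim1$ and $\|u\|_\cU\lesssim1$.
\end{lemma}

\begin{proof}
The first bound is \eqref{eq:interior} with radius $\sqrt t/4$, for smooth $F$ and then by approximation. The second is part of (R2) when $s>0$. Let $F^\circ$ denote the convolution of $F$ with a smooth kernel of high order at scale $\sqrt t$. When $s=0$, write
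\[
P_tF=F^\circ+\int_0^tP_\tau\cL F^\circ\,d\tau+P_t(F-F^\circ).
\]
Here $\|\cL F^\circ\|_0\lesssim t^{\beta/2-1}\|F\|_\beta$ and $\|F-F^\circ\|_0\lesssim t^{\beta/2}\|F\|_\beta$. Since $\beta<2$, the first bound in \eqref{eq:smooth} implies the second.

Next, $\partial_tu_t=P_tF$ with $F=\cL f$ and $\|F\|_s\lesssim1$. If $s=0$, the first bound gives $\|P_tF\|_\beta\lesssim t^{-1}$. If $s>0$, apply the first bound to $F-F^\circ$, whose supremum norm is $O(t^{s/2})$, and the second to $F^\circ$, whose $C^\beta$ norm is $O(t^{-1})$. The bound on $\|u\|_\cU$ follows from \eqref{eq:interp}.
\end{proof}

\subsection*{Wavelet decay of the forecast weights}
A \emph{bump} of scale $r\le1$ and center $y_0$ is a function $\phi$ supported in $B(y_0,Cr)\times S$ with $\|\nabla^k\phi\|_0\le Cr^{-k}$ for $k=0,1,2$.

Take periodized Daubechies wavelets with more than $\beta+1$ derivatives and vanishing moments, including the scaling functions at the coarsest level \cite[Ch.~4]{GN}. Let $\Phi$ be the set of their products with regime indicators. Each $\phi\in\Phi$ has a dyadic scale $r_\phi$ and a center $y_\phi$. We normalize by $\int\phi^2=r_\phi^d$, so that $\phi$ is a bump. At each scale the supports have bounded overlap. We have
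\[
F=\sum_{\phi\in\Phi}F[\phi]\,\phi,\qquad F[\phi]:=r_\phi^{-d}\int F\phi,\qquad
|F[\phi]|\lesssim r_\phi^\alpha\|F\|_\alpha\quad(0\le\alpha\le\beta).
\]
Below the coarsest level, the last bound needs only the H\"older seminorm on a ball containing the support of $\phi$. All sums over $r$ or $r'$ run over dyadic scales.

Define the forecast weights and their envelope by
\[
w_t:=\frac{p_t(z_0,\cdot)}{\varpi},\qquad
\kappa_t(\phi):=\frac{r_\phi}{r_\phi+\sqrt t+|y_\phi-x|}.
\]
For a family $\omega=(\omega_t)_{0<t\le1}$, put
\[
\|\omega\|_\cW:=\sup_{0<t\le1}\,\sup_{\phi\in\Phi}\,r_\phi^d\,\kappa_t(\phi)^{-d-\gamma}\,|\omega_t[\phi]|.
\]

\begin{lemma}[Decay of the weights]\label{lem:w}
For $0<t\le2$, uniformly in $z_0$,
\[
\|w_t\|_\beta\lesssim t^{-(d+\beta)/2},\qquad
|w_t[\phi]|\lesssim r_\phi^{-d}\kappa_t(\phi)^{d+\beta}.
\]
In particular, $\|w\|_\cW\lesssim1$.
\end{lemma}

\begin{proof}
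Fix $(t,y)$ and put $R=(\sqrt t+|y-x|)/8$. On the cylinder $(t-4R^2,t]\times B(y,2R)$, every point $(t',y')$ satisfies $\sqrt{t'_+}+|y'-x|\ge4R$. Let $\chi\ge0$ be smooth, with $\nu(\chi)=1$ and support in $B(x,R)\times\{i\}$. The function $P^*_{t'}\chi$, extended by zero to negative times, solves $\partial_tv=\cL^*v$ on the cylinder. By \eqref{eq:gauss}, it is $O(R^{-d})$ there. By \eqref{eq:interior}, the $C^\beta$ seminorm of $P_t^*\chi$ on $B(y,R)$ is $O(R^{-d-\beta})$.

As the support of $\chi$ shrinks to $z_0$, we have $\nu(FP_t^*\chi)=\nu(\chi P_tF)\to\nu(Fw_t)$ for bounded $F$. Thus $w_t$ satisfies the same bounds. This proves the first assertion. Taking $y=y_\phi$ proves the second when $\kappa_t(\phi)$ is below a small constant. Otherwise use $|w_t[\phi]|\lesssim r_\phi^{-d}\int w_t\lesssim r_\phi^{-d}$.
\end{proof}

The weights in our distance will be
\[
\lambda_\phi:=\Delta\sum_{t\in\cG}(1-t)^{\eta/2-1}\,r_\phi^{-d}\kappa_t(\phi)^{d+\gamma}.
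\]
At scale $r$ we have $\sum_{r_\phi=r}\kappa_t(\phi)^{d+\gamma}\lesssim\{r/(r+\sqrt t)\}^\gamma$. Summing separately over $t\le1/2$ and $t>1/2$ gives
\begin{equation}\label{eq:lambda}
\sum_{r_\phi=r}\lambda_\phi\lesssim r^{(\gamma\wedge2)-d}=r^{2-\eps/2-d}.
\end{equation}
Also $\lambda_\phi\gtrsim r_\phi^\gamma$ whenever $\Delta<1$.

\section{Minimum-distance estimation and one-step correction}\label{sec:est}

\subsection{Localized empirical moments}
Define
\begin{align*}
\sM_n(\phi,v)&:=\frac1n\sum_{k=0}^{n-1}\phi(Z_{k\Delta})v(Z_{k\Delta}),\\
\sA_n(\phi,v)&:=\frac1T\sum_{k=0}^{n-1}\phi(Z_{k\Delta})\{v(Z_{(k+1)\Delta})-v(Z_{k\Delta})\}.
\end{align*}
Let $\sM_\theta$ and $\sA_\theta$ be the bilinear forms given by their expectations under $\theta$. They involve the exact sampled semigroup, so no discretization bias is introduced. Put
\[
D_\phi(\theta):=\sup_{\|v\|_\gamma\le1}|(\sM_n-\sM_\theta)(\phi,v)|
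+\sup_{\|v\|_\gamma\le1}|(\sA_n-\sA_\theta)(\phi,v)|.
\]

\begin{lemma}[Uniform localized fluctuation bound]\label{lem:fluct}
For every bump $\phi$ of scale $r$,
\[
\{\E_\theta D_\phi(\theta)^2\}^{1/2}\lesssim T^{-1/2}r^{(d-\eps)/2}.
\]
\end{lemma}

\begin{proof}
We first bound variances for a fixed pair $(\phi,\psi)$. By \eqref{eq:gap},
$\Var\sum_{k<n}F(Z_{k\Delta})\lesssim n\Delta^{-1}\nu(F^2)$. Hence
\begin{equation}\label{eq:V0}
T\Var\sM_n(\phi,\psi)\lesssim\nu(\phi^2\psi^2).
\end{equation}
Splitting each summand of $\sA_n$ into a martingale difference and its conditional mean gives
\[
T\Var\sA_n(\phi,\psi)\lesssim
\Delta^{-1}\E\bigl[\phi(Z_0)^2\{\psi(Z_\Delta)-\psi(Z_0)\}^2\bigr]
+\Delta^{-2}\nu\bigl(\phi^2(P_\Delta\psi-\psi)^2\bigr).
\]
The martingale $\psi(Z_t)-\int_0^t\cL\psi(Z_\tau)\,d\tau$ has bracket $\int_0^t\Gamma\psi(Z_\tau)\,d\tau$. Using this and Jensen's inequality, we obtain the two bounds
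\begin{align}
T\Var\sA_n(\phi,\psi)&\lesssim\frac1\Delta\int_0^\Delta
\E\bigl[\phi(Z_0)^2\{\Gamma\psi+(\cL\psi)^2\}(Z_t)\bigr]\,dt,\label{eq:V1}\\
T\Var\sA_n(\phi,\psi)&\lesssim\Delta^{-2}\E\bigl[\phi(Z_0)^2\{\psi(Z_0)^2+\psi(Z_\Delta)^2\}\bigr].\label{eq:V2}
\end{align}
They also hold, with the reversed process and $\cL^*,\Gamma^*$, for the form $\sA_n^*$ computed from the reversed sample.

Expand $v=\sum_\psi v[\psi]\psi$, where $|v[\psi]|\lesssim r_\psi^\gamma$. By Minkowski's inequality, it suffices to sum standard deviations with the weights $r_\psi^\gamma$.

\emph{The form $\sM_n$.} At a scale $r'\ge r$, a bounded number of wavelets meet the support of $\phi$. At a scale $r'<r$, there are $O((r/r')^d)$. By \eqref{eq:V0} and $\gamma>d/2$, the sum is at most a constant times
\[
T^{-1/2}\Bigl\{\sum_{r'\ge r}(r')^\gamma r^{d/2}+\sum_{r'<r}(r')^{\gamma-d/2}r^d\Bigr\}
\lesssim T^{-1/2}r^{d/2}.
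\]

\emph{The form $\sA_n$ at coarse scales.} Let $y_0$ be the center of $\phi$, and put
\[
R:=r\vee\sqrt\Delta,\qquad
J_\psi:=\Bigl(1+\frac{|y_\psi-y_0|}{r_\psi\vee R}\Bigr)^{d+1}.
\]
Let $I_\psi$ be the indicator of $B(y_\psi,Cr_\psi)\times S$. By counting and by \eqref{eq:gauss},
\begin{equation}\label{eq:J}
\sum_{r_\psi=r'}J_\psi^{-1}\lesssim\Bigl(\frac{r'\vee R}{r'}\Bigr)^d,\qquad
\sum_{r_\psi=r'}J_\psi P_tI_\psi(z)\lesssim1,
\end{equation}
the latter for $0\le t\le\Delta$ and $z\in B(y_0,Cr)\times S$. Since $\Gamma\psi+(\cL\psi)^2\lesssim r_\psi^{-4}I_\psi$, the Cauchy--Schwarz inequality with \eqref{eq:V1} and \eqref{eq:J} gives
\[
\sum_{r_\psi=r'}\sd\sA_n(\phi,\psi)\lesssim T^{-1/2}r^{d/2}(r')^{-2},\qquad r'\ge R.
\]
Multiplying by $(r')^\gamma$ and summing gives $O(T^{-1/2}r^{d/2}R^{-\eps/2})$.

\emph{The form $\sA_n$ at fine scales.} Let $v'$ be the part of $v$ at scales below $R$, so that $\|v'\|_0\lesssim1$. Summation by parts moves the increment onto $\phi$:
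\[
\sA_n(\phi,v')=\sA_n^*(v',\phi)+T^{-1}\{(\phi v')(Z_T)-(\phi v')(Z_0)\}.
\]
The boundary term has mean zero, and its supremum over $v$ has $L^2$ norm $O(r^{d/2}/T)$. We claim that, for $r'<R$,
\begin{equation}\label{eq:fine}
T\sum_{r_\psi=r'}J_\psi\Var\sA_n^*(\psi,\phi)\lesssim r^dR^{-4}.
\end{equation}
If $r<\sqrt\Delta$, then \eqref{eq:V2} bounds $T\Var\sA_n^*(\psi,\phi)$ by a multiple of $\Delta^{-2}\nu(\phi^2\psi^2+\phi^2P_\Delta\psi^2)$, and \eqref{eq:J} applies. If $r\ge\sqrt\Delta$, put $F=\Gamma^*\phi+(\cL^*\phi)^2$. This function is supported in $B(y_0,Cr)\times S$. Since $b^*$ is bounded in $L^{d\vee2}$, H\"older's inequality gives $\nu(F)\lesssim r^{d-4}$. Now \eqref{eq:V1} and duality bound $T\Var\sA_n^*(\psi,\phi)$ by a multiple of $\Delta^{-1}\int_0^\Delta\nu(FP_t\psi^2)\,dt$, and \eqref{eq:J} applies again. This proves \eqref{eq:fine}.

By the Cauchy--Schwarz inequality, the fine scales contribute at most a constant times
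\[
T^{-1/2}r^{d/2}R^{-2}\sum_{r'<R}(r')^\gamma(R/r')^{d/2}\lesssim T^{-1/2}r^{d/2}R^{\gamma-2}.
\]
Finally, $R^{\gamma-2}\le R^{-\eps/2}\le r^{-\eps/2}$.
\end{proof}

\subsection{The estimator}
Choose the bandwidth
\[
h:=
\begin{cases}
(\Delta^2/T)^{1/(2s+4+d)},& d\le3,\\
(\Delta^2/T)^{1/(2s+4+d)}\vee T^{-1/(2s+d)},& d\ge4.
\end{cases}
\]
Put $\delta_T:=\rho_d(T)$ for $d\ne4$ and $\delta_T:=T^{-1/2}\log T$ for $d=4$. Let $\Pi$ be the orthogonal projection onto the span of $\{\phi\in\Phi:r_\phi\ge h\}$. Fix a smooth nonzero kernel $K\ge0$ supported in $B(0,1/4)$. For multi-indices $|\mu|\le\lfloor\beta\rfloor$, define the local-polynomial bumps
\[
K_\mu(y,\ell):=\mathbf 1_{\{\ell=i\}}K\Bigl(\frac{y-x}h\Bigr)\Bigl(\frac{y-x}h\Bigr)^\mu .
\]
The fitting criterion is
\[
\mathcal C(\theta):=\delta_T^{-1}\sum_{r_\phi\ge h}\lambda_\phi D_\phi(\theta)
+T^{1/2}h^{(\eps-d)/2}\sum_{\mu}D_{K_\mu}(\theta).
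\]
In every dimension, $T^{-1/2}\sum_{r\ge h}r^{2-\eps-d/2}\lesssim\delta_T$. Lemma~\ref{lem:fluct} and \eqref{eq:lambda} therefore give
\begin{equation}\label{eq:Xi}
\E_\theta\,\Xi^2\lesssim1,\qquad \Xi:=1+\mathcal C(\theta).
\end{equation}

The criterion is a distance between two finite vectors of finite signed measures on $E$, in the dual norm of $C^\gamma$. These measures form a separable space in that norm. Hence the infimum of $\mathcal C$ equals its infimum over a nonrandom countable subset of $\Theta$, and the choice below can be made measurably.

For families $\omega$ and $v$, put
\[
\sB_n(\omega,v):=\frac1n\sum_{k=0}^{n-1}\sum_{t\in\cG}
\omega_t(Z_{k\Delta})\{v_{1-t-\Delta}(Z_{(k+1)\Delta})-v_{1-t}(Z_{k\Delta})\}.
\]

\begin{definition}[Corrected minimum-distance estimator]
Choose $\hat\theta\in\Theta$ with $\mathcal C(\hat\theta)\le\inf_\Theta\mathcal C+1$, and mark all objects computed from $\hat\theta$ with a hat. Define
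\[
\widehat U_n(g):=\hat u_1(z_0)+\sB_n(\Pi\hat w,\hat u).
\]
\end{definition}

The fit does not depend on $g$ or $j$, so $\widehat U_n(g)$ is linear in $g$. No sample splitting is used.

\subsection{Stochastic expansion}
From now on $\theta$ is the true parameter. Both $\mathcal C(\theta)$ and $\mathcal C(\hat\theta)$ are at most $\Xi$.

\begin{proposition}[Expansion of the estimator]\label{prop:exp}
Under Assumptions~\ref{A1}--\ref{A2}, we have $|\sB_n(\Pi w,u)|\lesssim\Xi\delta_T$ and
\[
\bigl|\widehat U_n(g)-u_1(z_0)-\sB_n(\Pi w,u)\bigr|
\lesssim\Xi h^{s+2-\eps}+\Xi\delta_T\bigl(\|\hat w-w\|_\cW+\|\hat u-u\|_\cU\bigr).
\]
\end{proposition}

\begin{proof}
Write $\dot v_t:=(v_{1-t}-v_{1-t-\Delta})/\Delta$. Then $\|\dot v_t\|_\gamma\lesssim(1-t)^{\eta/2-1}\|v\|_\cU$ for $t\in\cG\cup\{0\}$, and
\[
\sB_n(\omega,v)=\Delta\sum_{t\in\cG}\{\sA_n(\omega_t,v_{1-t-\Delta})-\sM_n(\omega_t,\dot v_t)\}.
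\]
Define $\sB_{\theta'}$ by the same formula with $\sA_{\theta'}$ and $\sM_{\theta'}$. Expanding $\omega_t$ in wavelets gives, simultaneously for all $\omega$ and $v$,
\begin{equation}\label{eq:bilinear}
|(\sB_n-\sB_{\theta'})(\Pi\omega,v)|\lesssim\Xi\delta_T\|\omega\|_\cW\|v\|_\cU,
\qquad\theta'\in\{\theta,\hat\theta\}.
\end{equation}
The semigroup property gives $\sB_\theta(\cdot,u)=0$ and $\sB_{\hat\theta}(\cdot,\hat u)=0$. With Lemmas~\ref{lem:u} and~\ref{lem:w}, this proves the first assertion.

Put $R_t:=P_\Delta\hat u_{1-t-\Delta}-\hat u_{1-t}$. Since $\hat u_0=f$, telescoping gives
\begin{equation}\label{eq:tele}
u_1(z_0)-\hat u_1(z_0)=\sum_{t\in\cG\cup\{0\}}P_tR_t(z_0)=R_0(z_0)+\sB_\theta(w,\hat u).
\end{equation}

\emph{The first sampling step.} By Lemma~\ref{lem:u}, $\|R_0\|_\beta\lesssim1$. Since $\varpi\asymp1$, the population local-polynomial design matrix is uniformly positive definite. Hence there is a combination $\bar K$ of the $K_\mu$, with bounded coefficients, such that $F\mapsto h^{-d}\nu(\bar KF)$ reproduces the value at $x$ of every polynomial of degree at most $\lfloor\beta\rfloor$. Taylor's theorem gives
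\[
R_0(z_0)=\Delta h^{-d}\{\sA_\theta(\bar K,\hat u_{1-\Delta})-\sM_\theta(\bar K,\dot{\hat u}_0)\}+O(h^\beta).
\]
The expression in braces vanishes if $\theta$ is replaced by $\hat\theta$. It is therefore bounded by a multiple of $\sum_\mu\{D_{K_\mu}(\theta)+D_{K_\mu}(\hat\theta)\}$. Since $\Delta T^{-1/2}h^{-d/2}\le h^{s+2}$, we obtain
\begin{equation}\label{eq:atom}
|R_0(z_0)|\lesssim h^\beta+\Xi\,\Delta T^{-1/2}h^{-(d+\eps)/2}\lesssim\Xi h^{s+2-\eps}.
\end{equation}

\emph{The omitted scales.} For $\cL'\in\{\cL,\hat\cL\}$ and $F\in C^\beta\cap W^{2,p}$, we have
\begin{equation}\label{eq:Lcoef}
|(\varpi\cL'F)[\phi]|\lesssim r_\phi^{\beta-2}\|F\|_\beta.
\end{equation}
For $s>0$ this holds because $\varpi\cL'F\in C^s$. For $s=0$ the lower-order terms are bounded. The second-order term, on the regime $\ell$ carrying $\phi$, is
\[
\int\phi\varpi\tr(a'\nabla^2F)=-\int\dv(\phi\varpi a')^\top\{\nabla F-\nabla F(y_\phi,\ell)\}.
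\]
The first factor on the right has $L^1$ norm $O(r_\phi^{d-1})$ by Lemma~\ref{lem:dens}, and the second is $O(r_\phi^{\beta-1}\|F\|_\beta)$ on the support. This proves \eqref{eq:Lcoef}.

With $F=\hat u_{1-t-\Delta}$, we have $R_t=\int_0^\Delta(\cL P_\tau F-\hat\cL\hat P_\tau F)\,d\tau$. Thus \eqref{eq:smooth} and \eqref{eq:Lcoef} give $|(\varpi R_t)[\phi]|\lesssim\Delta r_\phi^{\beta-2}$. By Parseval's identity, Lemma~\ref{lem:w} and \eqref{eq:lambda},
\begin{equation}\label{eq:bias}
|\sB_\theta(w-\Pi w,\hat u)|\lesssim\sum_{r_\phi<h}\lambda_\phi r_\phi^{d+\beta-2}
\lesssim h^{\beta-\eps/2}\le h^{s+2-\eps}.
\end{equation}

\emph{The remaining terms.} By \eqref{eq:tele}, \eqref{eq:atom} and \eqref{eq:bias}, the error $\widehat U_n(g)-u_1(z_0)$ differs by $O(\Xi h^{s+2-\eps})$ from
\begin{align*}
\sB_n(\Pi\hat w,\hat u)-\sB_\theta(\Pi w,\hat u)
={}&\sB_n(\Pi w,u)+(\sB_n-\sB_\theta)(\Pi w,\hat u-u)\\
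&+(\sB_n-\sB_{\hat\theta})(\Pi(\hat w-w),\hat u).
\end{align*}
Apply \eqref{eq:bilinear} to the last two terms.
\end{proof}

When $s=0$, the fitted drift and rates need not converge in any $L^p$ norm. The next lemma shows that they converge weakly, and that this is enough.

\begin{lemma}[Stability of the fit]\label{lem:stab}
Put $\zeta:=1\wedge(\Xi\delta_T+\sqrt\Delta+h)$. Under Assumptions~\ref{A1}--\ref{A2}, there is $c\in(0,1]$ such that
\[
\|\hat\varpi-\varpi\|_0+\|\hat a-a\|_0+\|\hat w-w\|_\cW+\|\hat u-u\|_\cU\lesssim\zeta^c.
\]
Moreover, every entry $F$ of $\hat b-b$ or $\hat q-q$ satisfies
\begin{equation}\label{eq:weak}
\Bigl|\int F\chi\Bigr|\lesssim\zeta^c\|\chi\|_{1/2}\qquad\text{for all }\chi\in C^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\zeta<1$, so that $\Delta<1$. The exponent $c$ may decrease from line to line. Call $F$ \emph{weakly small} if $\|F\|_0\lesssim1$ and \eqref{eq:weak} holds. This property is preserved under multiplication by functions bounded in $C^{1/2}$. Testing against a mollifier shows that a weakly small function which is bounded in $C^{1/2}$ is uniformly $O(\zeta^c)$.

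\emph{Coefficients.} Fix a smooth $v$. By Dynkin's formula, stationarity and \eqref{eq:move},
\[
|\sA_\theta(\phi,v)-\nu(\phi\cL v)|
\le\frac1\Delta\int_0^\Delta\E\bigl[|\phi(Z_0)-\phi(Z_t)|\,|\cL v(Z_t)|\bigr]\,dt
\lesssim\sqrt\Delta/r_\phi,
\]
and likewise for $\hat\theta$. For $r_\phi\ge h$, the bound $\lambda_\phi\gtrsim r_\phi^\gamma$ gives $D_\phi(\theta)+D_\phi(\hat\theta)\lesssim\Xi\delta_Tr_\phi^{-\gamma}$. Hence the bounded functions $F=\hat\varpi-\varpi$ and $F=\hat\varpi\hat\cL v-\varpi\cL v$ satisfy
\[
|F[\phi]|\lesssim1\wedge\zeta r_\phi^{-d-\gamma}.
\]
This also holds for $r_\phi<h$, because $h\le\zeta$. By Parseval's identity, both functions are weakly small. It follows that $\|\hat\varpi-\varpi\|_0\lesssim\zeta^c$ and that $(\hat\cL-\cL)v$ is weakly small.

Regime indicators $v$ give the assertion for $q$. For $v=e^{2\pi\mathrm i\mathbf k^\top y}$ we have $\bar v\cL v=-2\pi^2\mathbf k^\top a\mathbf k+2\pi\mathrm i\mathbf k^\top b$. Finitely many $\mathbf k\in\mathbb Z^d$ then show that $\hat b-b$ and $\hat a-a$ are weakly small. The latter is Lipschitz, so $\|\hat a-a\|_0\lesssim\zeta^c$.

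\emph{Semigroups.} We claim that, for $0<t\le2$,
\begin{equation}\label{eq:semistab}
\|(\hat P_t-P_t)F\|_0\lesssim\zeta^c\bigl(\|F\|_0+t^{1/4}\|F\|_{1/2}\bigr).
\end{equation}
Normalize the bracket to one and put $F_\tau=\hat P_\tau F$. For $0<\iota\le1/4$,
\begin{align*}
(\hat P_t-P_t)F={}&(\hat P_{\iota t}-P_{\iota t})F_{(1-\iota)t}+P_{(1-\iota)t}(\hat P_{\iota t}-P_{\iota t})F\\
&+\int_{\iota t}^{(1-\iota)t}P_{t-\tau}(\hat\cL-\cL)F_\tau\,d\tau.
\end{align*}
By \eqref{eq:smooth} and interpolation, $\|F_\tau\|_1\lesssim\tau^{-1/2}$. So \eqref{eq:move} bounds the first two terms by $O(\iota^{1/4})$.

In the integral, $p_{t-\tau}(z,z')\lesssim(\iota t)^{-d/2}e^{-c|y-y'|^2/t}$. By \eqref{eq:interior}, the average of $|\nabla^2F_\tau|$ on each cylinder of radius $\sqrt{\iota t}/4$ with top time at least $\iota t$ is $O(1/(\iota t))$. The second-order part therefore contributes $O(\zeta^c\iota^{-1-d/2})$.

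The lower-order part contributes $O(\sqrt t)$, because its coefficients are bounded. It also contributes $O(\zeta^c(\iota t)^{-C})$, by \eqref{eq:weak}. Indeed, $p_{t-\tau}(z,\cdot)$, $F_\tau$ and $\nabla F_\tau$ have $C^{1/2}$ norms $O((\iota t)^{-C})$ by Lemmas~\ref{lem:dens}--\ref{lem:w}. A weighted geometric mean of these two bounds eliminates $t$. The total is thus $O(\iota^{1/4}+\zeta^c\iota^{-C})$. Taking $4\iota$ to be a small power of $\zeta$ proves \eqref{eq:semistab}.

\emph{Weights.} We have $r_\phi^dw_t[\phi]=P_t(\phi/\varpi)(z_0)$. By \eqref{eq:semistab} and Lemma~\ref{lem:w},
\[
r_\phi^d|(\hat w_t-w_t)[\phi]|\lesssim\min\{\zeta^c\kappa_t(\phi)^{-1/2},\ \kappa_t(\phi)^{d+\beta}\}.
\]
Since $\gamma<\beta$, a weighted geometric mean gives $\|\hat w-w\|_\cW\lesssim\zeta^c$.

\emph{Forecasts.} Put $e_t=\hat u_t-u_t$. By \eqref{eq:semistab}, $\|e_t\|_0\lesssim\delta:=\zeta^c$ for $t\le2$. Since $\partial_tu_t=P_t\cL f$, \eqref{eq:move} and \eqref{eq:smooth} give $\|\partial_tu_{t+\tau}-\partial_tu_t\|_0\lesssim(\tau/t)^{1/2}$, and likewise for $\hat u$. Hence
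\[
\|\partial_te_t\|_0\lesssim\delta/\tau+(\tau/t)^{1/2},\qquad 0<t,\tau\le1.
\]
The choice $\tau=\delta^{2/3}t^{1/3}$ gives $\|\partial_te_t\|_0\lesssim(\delta/t)^{1/3}$. By \eqref{eq:interp} and Lemma~\ref{lem:u}, $\|e_t\|_\gamma\lesssim\delta^\eta$ and $\|\partial_te_t\|_\gamma\lesssim\delta^{\eta/3}t^{2\eta/3-1}$. Therefore $\|e\|_\cU\lesssim\delta^{\eta/3}$.
\end{proof}

\section{Minimax rates at every mesh}\label{sec:minimax}

\subsection{Upper bound}

\begin{theorem}[Risk of the estimator]\label{thm:upper}
Suppose Assumptions~\ref{A1}--\ref{A2} hold. For all $n$ and $\Delta$ with $1/\Delta\in\mathbb N$ and $T\ge3$,
\[
\sup_{\theta\in\Theta}\E_\theta\bigl|\widehat U_n(g)-P_1^{ij}g(x)\bigr|
\lesssim\rho_d(T)+\Bigl(\frac{\Delta^2}{T}\Bigr)^{\frac{s+2-\eps}{2s+4+d}}.
\]
Here $\eps=0$ if $s>0$. If $s=0$, then $\eps\in(0,1/2)$ is the arbitrary constant used in the construction.
\end{theorem}

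\begin{proof}
The term $h^{s+2-\eps}$ is bounded by the right-hand side. For $d\ne4$, the result follows from Proposition~\ref{prop:exp} and \eqref{eq:Xi}, since the $\cW$ and $\cU$ norms there are bounded.

Let $d=4$, so that $s>0$. The term $\sB_n(\Pi w,u)$ is an average of martingale differences. Since the $u_t$ are uniformly Lipschitz and the rates are bounded, the conditional variance of $u_t(Z_\Delta)$ given $Z_0$ is $O(\Delta)$. Hence
\[
T\,\E\,\sB_n(\Pi w,u)^2\lesssim\int\Bigl(\Delta\sum_{t\in\cG}|\Pi w_t|\Bigr)^2.
\]
By Lemma~\ref{lem:w},
\[
\Delta\sum_{t\in\cG}|\Pi w_t(y,\ell)|
\lesssim\sum_{r\ge h}\int_0^1\frac{r^\gamma\,dt}{(r+\sqrt t+|y-x|)^{4+\gamma}}
\lesssim(h+|y-x|)^{-2}.
\]
The square of this bound has integral $O(\log T)$. Thus $\E|\sB_n(\Pi w,u)|\lesssim\rho_4(T)$.

By Lemma~\ref{lem:stab} and \eqref{eq:Xi}, the last term in Proposition~\ref{prop:exp} has expectation at most a constant times $\delta_T(\delta_T^c+h^c+\Delta^{c/2})$. The first two products are $O(T^{-1/2})$. So is the third if $\Delta^{c/2}\le1/\log T$. Otherwise $\delta_T\lesssim(\Delta^2/T)^{(s+2)/(2s+8)}$, because the exponent is smaller than $1/2$.
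\end{proof}

\subsection{Lower bound}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Suppose Assumption~\ref{A1} holds, $g\ge0$ and $g\not\equiv0$. There is $T_0$ such that, whenever $1/\Delta\in\mathbb N$ and $T\ge T_0$,
\[
\inf_{\widetilde U}\sup_{\theta\in\Theta}\E_\theta\bigl|\widetilde U-P_1^{ij}g(x)\bigr|
\gtrsim\rho_d(T)+\Bigl(\frac{\Delta^2}{T}\Bigr)^{\frac{s+2}{2s+4+d}},
\]
where the infimum is over all estimators. The bound remains true if it is known that $a=I$ and $b=0$.
\end{theorem}

\begin{proof}
Fix $j'\ne j$. For a smooth $\xi$ with $\|\xi\|_s\le1/2$, put $\pi_j=1+\xi$, $\pi_{j'}=1-\xi$, and $\pi_\ell=1$ for the other regimes. Let $\theta_\xi\in\Theta$ have $a=I$, $b=0$ and $q_{\ell\ell'}=\pi_{\ell'}$. Then $X$ is a Brownian motion, and the regime is redrawn from $\pi(X_t)/m$ at the times of an independent Poisson process of rate $m$. Conditioning on the last redraw gives
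\begin{equation}\label{eq:redraw}
\Pp(\Lambda_t=\ell'\mid X,\Lambda_0=\ell)
=e^{-mt}\mathbf 1_{\{\ell=\ell'\}}+\int_0^te^{-m(t-\tau)}\pi_{\ell'}(X_\tau)\,d\tau.
\end{equation}
Let $\cH_t$ be the heat semigroup and put $U_t:=e^{-m(1-t)}\cH_{1-t}g$. The targets under $\theta_\xi$ and $\theta_0$ differ by exactly
\[
\mathcal S(\xi):=\int_0^1\cH_t(\xi U_t)(x)\,dt.
\]

We next bound the Kullback--Leibler divergence $\mathrm{KL}(\xi)$ of the sample law under $\theta_\xi$ from that under $\theta_0$. Revealing the increments of $W$ in $\mathbb R^d$ over the sampling intervals can only increase it. Given $(Z_0,W_\Delta)$, the two laws of $\Lambda_\Delta$ differ by $\pm Y$ at $j$ and $j'$, where
\[
Y=\int_0^\Delta e^{-m(\Delta-t)}\E[\xi(X_t)\mid X_0,W_\Delta]\,dt.
\]
Under $\theta_0$ both probabilities are at least $c\Delta$. So each step contributes $O(\E Y^2/\Delta)$ to the divergence. By the Brownian bridge formula,
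\[
\E[e^{2\pi\mathrm i\mathbf k^\top X_t}\mid X_0,W_\Delta]
=e^{2\pi\mathrm i\mathbf k^\top(X_0+tW_\Delta/\Delta)}\,e^{-2\pi^2|\mathbf k|^2t(\Delta-t)/\Delta}.
\]
The point $X_0$ is uniform and independent of $W_\Delta$. Writing $\xi_{\mathbf k}$ for the Fourier coefficients, Parseval's identity gives $\E Y^2\lesssim\sum_{\mathbf k}|\xi_{\mathbf k}|^2(\Delta\wedge|\mathbf k|^{-2})^2$.

By \eqref{eq:redraw} and reversibility of $X$, the stationary density is $\varpi(\cdot,\ell)=\int_0^\infty e^{-mt}\cH_t\pi_\ell\,dt$. The initial law therefore contributes $O(\sum_{\mathbf k}|\xi_{\mathbf k}|^2(1+|\mathbf k|^2)^{-2})$. The chain rule now yields
\begin{equation}\label{eq:KL}
\mathrm{KL}(\xi)\lesssim T\sum_{\mathbf k}|\xi_{\mathbf k}|^2\bigl(1\wedge\Delta^{-2}|\mathbf k|^{-4}\bigr).
\end{equation}
By the two-point bound \cite[Theorem~2.2]{Ts}, the minimax risk is at least a multiple of $|\mathcal S(\xi)|$ whenever $\mathrm{KL}(\xi)\lesssim1$.

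Let $\chi\ge0$ be smooth, supported in $B(0,1/4)$ and equal to one near zero. Put $\chi_r=\chi((\cdot-x)/r)$. We have $U_t\ge0$, and $U_t\gtrsim1$ for $t\le1/2$. Integrating over $t\le r^2/2$ gives $\mathcal S(\chi_r)\gtrsim r^2$ for $r\le1$. With $r_0=T^{-1/(2s+d)}$ and a small constant $c_1$, take
\[
\xi=
\begin{cases}
c_1T^{-1/2},& d\le3,\\
c_1(T\log T)^{-1/2}\sum_{r_0\le r\le1}r^{-2}\chi_r,& d=4,\\
c_1r_0^s\chi_{r_0},& d\ge5.
\end{cases}
\]
In each case $\|\xi\|_s\le1/2$, $T\int\xi^2\lesssim1$ and $\mathcal S(\xi)\gtrsim\rho_d(T)$. For $d=4$ we used that the sum has order $\log T$ terms and is $O((r_0+|y-x|)^{-2})$. This proves the first term of the bound.

For the second, put $r=(\Delta^2/T)^{1/(2s+4+d)}$, $\Psi=c_1r^{s+2}\chi_r$ and $\xi=-\frac12\tr\nabla^2\Psi$. Then $\|\xi\|_s\le1/2$, and \eqref{eq:KL} gives $\mathrm{KL}(\xi)\lesssim T\Delta^{-2}\int\Psi^2\lesssim1$. Differentiating $\cH_t(\Psi U_t)$ in $t$ gives
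\[
\mathcal S(\xi)=\Psi(x)U_0(x)-\cH_1(\Psi g)(x)
+\int_0^1\cH_t(\nabla\Psi^\top\nabla U_t+m\Psi U_t)(x)\,dt.
\]
The second term is $O(r^{s+2+d})$. After an integration by parts against the heat kernel, the integrand is $O(r^{s+2}t^{-1/2}(1\wedge r/\sqrt t))$. Hence
\[
\mathcal S(\xi)=c_1r^{s+2}\{U_0(x)+O(r\log(e/r))\}.
\]
Since $U_0(x)>0$ and $r\le T^{-1/(2s+4+d)}$, this is at least a multiple of $r^{s+2}$ for $T\ge T_0$.
\end{proof}

\begin{corollary}[Threshold for the parametric rate]\label{cor:threshold}
Suppose Assumption~\ref{A1} holds, $g\ge0$, $g\not\equiv0$ and $T\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $s>0$, the minimax risk is $O(T^{-1/2})$ if and only if $d\le3$ and $T\Delta^{4(s+2)/d}$ is bounded.
\item If $s=0$, these two conditions remain necessary. It is sufficient that $d\le3$ and $T\Delta^\alpha$ is bounded for some $\alpha<8/d$.
\end{enumerate}
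\end{corollary}

\begin{proof}
The second term in Theorem~\ref{thm:upper} is $O(T^{-1/2})$ exactly when $T\Delta^{4(s+2-\eps)/(d+2\eps)}$ is bounded. The same calculation with $\eps=0$ applies to Theorem~\ref{thm:lower}. For sufficiency in (ii), take $\eps$ small.
\end{proof}

\section{Root-$T$ inference and studentization}\label{sec:clt}

Let $d\le3$ throughout this section. Define
\begin{align*}
G(y,\ell)&:=\int_0^1w_t(y,\ell)\nabla u_{1-t}(y,\ell)\,dt,\\
H_{\ell'}(y,\ell)&:=\int_0^1w_t(y,\ell)\{u_{1-t}(y,\ell')-u_{1-t}(y,\ell)\}\,dt.
\end{align*}
By Parseval's identity, every family $\omega$ satisfies
\begin{equation}\label{eq:L2}
\|\omega_t\|_{L^2}^2\lesssim\|\omega\|_\cW^2\sum_rr^{2\gamma}(r+\sqrt t)^{-d-2\gamma}
\lesssim\|\omega\|_\cW^2\,t^{-d/2}.
\end{equation}
Since $t^{-d/4}$ is integrable, $G$ and $H$ are square integrable. The asymptotic variance will be
\[
\Sigma_\theta(g):=\int\Bigl\{G^\top aG+\sum_{\ell'\ne\ell}q_{\ell\ell'}H_{\ell'}^2\Bigr\}\,d\nu(y,\ell).
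\]
It is the variance per unit time of the martingale
\[
\mathcal M_T(G,H):=\int_0^T(G^\top\sigma)(Z_t)\,dW_t+\sum_{\ell'}\int_0^TH_{\ell'}(Z_{t-})\,d\bar N_t^{\ell'}.
\]

\begin{theorem}[Root-$T$ central limit theorem]\label{thm:clt}
Let $d\le3$, suppose Assumption~\ref{A1} holds, and fix $\theta\in\Theta$. With $\eps$ as in Theorem~\ref{thm:upper}, assume that
\begin{equation}\label{eq:mesh}
T\to\infty,\qquad T\Delta^{4(s+2-\eps)/(d+2\eps)}\to0.
\end{equation}
Then
\[
\sqrt T\{\widehat U_n(g)-P_1^{ij}g(x)\}
=T^{-1/2}\mathcal M_T(G,H)+o_\Pp(1)
\xrightarrow{d}N(0,\Sigma_\theta(g)).
\]
\end{theorem}

\begin{proof}
Condition \eqref{eq:mesh} gives $\Delta\to0$ and $h^{s+2-\eps}=o(T^{-1/2})$. By \eqref{eq:Xi}, $\zeta\to0$ in probability. Proposition~\ref{prop:exp} and Lemma~\ref{lem:stab} thus reduce the problem to $\sqrt T\,\sB_n(\Pi w,u)$.

On each sampling interval, apply It\^o's formula, in its version for $W^{1,2}_p$ functions, to $\tau\mapsto u_{1-t-\tau}(Z_{k\Delta+\tau})$. The drift vanishes. Hence $T\sB_n(\Pi w,u)$ has the same form as $\mathcal M_T$, with $G(Z_{k\Delta+\tau})$ replaced by
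\[
G^n_{k,\tau}:=\Delta\sum_{t\in\cG}\Pi w_t(Z_{k\Delta})\nabla u_{1-t-\tau}(Z_{k\Delta+\tau}),
\qquad 0<\tau\le\Delta,
\]
and with the analogous replacement for $H$.

By \eqref{eq:L2} and stationarity, the times $t\le t_0$ contribute $O(t_0^{1-d/4})$ in $L^2(\Pp)$ to both $G^n_{k,\tau}$ and $G(Z_{k\Delta+\tau})$. On $[t_0,1]$, the functions $w_t$ are bounded in $C^\beta$ and weakly continuous in $t$. So $w$ is uniformly continuous on $[t_0,1]\times E$, and $\Pi w\to w$ uniformly there. Also $\nabla u$ is uniformly continuous on $[0,1]\times E$, by Lemma~\ref{lem:u}. Letting first $\Delta\to0$ and then $t_0\to0$ gives
\[
\sup_{k,\tau}\E|G^n_{k,\tau}-G(Z_{k\Delta+\tau})|^2\to0.
\]
The same argument applies to $H$. The It\^o isometry now gives
\[
\sqrt T\,\sB_n(\Pi w,u)-T^{-1/2}\mathcal M_T(G,H)\to0\quad\text{in }L^2(\Pp).
\]
The martingale $\mathcal M$ has stationary, ergodic, square-integrable increments, so its central limit theorem follows from \cite{Bi}.
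\end{proof}

For $s=0$ and $\eps=1/4$, the exponent in \eqref{eq:mesh} is at least two. Thus $n\Delta\to\infty$ and $n\Delta^3\to0$ suffice in all three dimensions.

Write $M:=P_1^{ij}g(x)/P_1^{ij}1(x)$ for the conditional moment given the terminal regime. Put $\widehat M_n:=\widehat U_n(g)/\widehat U_n(1)$, with value zero if the denominator vanishes.

\begin{corollary}[Studentization and conditional moments]\label{cor:student}
Under the assumptions of Theorem~\ref{thm:clt}, $\Sigma_{\hat\theta}(g)\to\Sigma_\theta(g)$ in probability. If $\Sigma_\theta(g)>0$, then
\[
\frac{\sqrt T\{\widehat U_n(g)-P_1^{ij}g(x)\}}{\Sigma_{\hat\theta}(g)^{1/2}}\xrightarrow{d}N(0,1).
\]
If $\Sigma_\theta(g-M)>0$, then
\[
\frac{\sqrt T\,\widehat U_n(1)(\widehat M_n-M)}{\Sigma_{\hat\theta}(g-\widehat M_n)^{1/2}}\xrightarrow{d}N(0,1).
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:stab} and \eqref{eq:L2} give $\|\hat G-G\|_{L^2}+\|\hat H-H\|_{L^2}\lesssim\zeta^c$. The functions $\hat a$ and $\hat\varpi$ converge uniformly in probability. The remaining terms $\int(\hat q_{\ell\ell'}-q_{\ell\ell'})\varpi H_{\ell'}^2$ tend to zero by \eqref{eq:weak}, after approximating $\varpi H_{\ell'}^2$ in $L^1$ by smooth functions. This proves consistency and the first limit.

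By \eqref{eq:gauss}, $P_1^{ij}1(x)>0$. So, with probability tending to one, linearity gives $\widehat U_n(1)(\widehat M_n-M)=\widehat U_n(g-M)$, whose target is zero. Apply Theorem~\ref{thm:clt} to $g-M$. The map $t\mapsto\Sigma_{\hat\theta}(g-t)$ is a quadratic polynomial that converges for every $t$, so $M$ may be replaced by $\widehat M_n$ in the variance.
\end{proof}

For smooth functions $G'$ and $H'$, let $\theta_\tau$ have the coefficients $a$, $b+\tau aG'$ and $q_{\ell\ell'}\{1+\tau H'_{\ell'}(\cdot,\ell)\}$. Call an estimator \emph{regular} if its error, multiplied by $\sqrt T$, has a limit law under $\theta_{1/\sqrt T}$ that does not depend on $(G',H')$.

\begin{proposition}[Efficiency]\label{prop:eff}
In Theorem~\ref{thm:clt}, suppose that $b$ and $q$ satisfy Assumption~\ref{A1} with a constant smaller than $C_0$. Then $\widehat U_n(g)$ is regular. The limit law of every regular estimator, even one based on the continuous record $(Z_t)_{t\le T}$, is the convolution of $N(0,\Sigma_\theta(g))$ with a probability measure.
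\end{proposition}

\begin{proof}
For small $\tau$ we have $\theta_\tau\in\Theta$. Write its generator as $\cL+\tau\dot\cL$ and its semigroup as $P^\tau_t$. Let $\langle\cdot,\cdot\rangle$ be the inner product on pairs $(G,H)$ whose quadratic form defines $\Sigma_\theta$. The operator $\dot\cL$ has order one, so Duhamel's formula and \eqref{eq:smooth} give $\|(P^\tau_t-P_t)F\|_0\lesssim|\tau|\|F\|_0$ for $t\le1$. Consequently the target changes by
\[
\tau\int_0^1P_t^\tau\dot\cL u_{1-t}(z_0)\,dt=\tau\langle(G,H),(G',H')\rangle+O(\tau^2).
\]
By Doeblin's condition, the invariant laws converge in total variation as $\tau\to0$. Girsanov's theorem and the ergodic theorem then show that the log-likelihood ratio of the continuous record at $\tau=T^{-1/2}$ is
\[
T^{-1/2}\mathcal M_T(G',H')-\tfrac12\langle(G',H'),(G',H')\rangle+o_\Pp(1).
\]
Smooth pairs are dense for this inner product. The convolution theorem \cite[Theorem~3.11.2]{VW} gives the second assertion. The first follows from the expansion in Theorem~\ref{thm:clt} and Le Cam's third lemma.
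\end{proof}

\section{A two-regime example}\label{sec:example}

Let $m=2$, $a=I$, $b=0$, $q_{12}=q_{21}=1$ and $g\equiv1$. The target is a regime-transition probability. Here $G=0$, and $u_t$ differs between the two regimes by $e^{-2t}$. The weight $w_t$ is the heat kernel from $x$, multiplied by $1+e^{-2t}$ in regime $i$ and by $1-e^{-2t}$ in the other regime. Parseval's identity gives
\[
\Sigma_\theta(1)=e^{-4}\sum_{\mathbf k\in\mathbb Z^d}
\Bigl\{\Bigl(\int_0^1e^{(2-2\pi^2|\mathbf k|^2)t}\,dt\Bigr)^2
+\Bigl(\int_0^1e^{-2\pi^2|\mathbf k|^2t}\,dt\Bigr)^2\Bigr\}.
\]
The term $\mathbf k=0$ equals $(1-e^{-2})^2/4+e^{-4}$. This is the efficient variance when the two rates are known to be constant. The other terms are the price of allowing arbitrary state dependence. They have order $|\mathbf k|^{-4}$, so the price is finite exactly when $d\le3$.

\section{Discussion}\label{sec:disc}

Observations taken inside the forecast horizon change the rate at which a block can be learned. In the periodic elliptic model, for $d\le3$ and a sufficiently fine mesh, the forecast from a single state is a regular parameter even when the drift and rates are only measurable. The lower bounds use a known Brownian motion, so state-dependent switching alone produces both the critical dimension and the mesh threshold.

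Several restrictions remain. Unlike \cite{Cheng}, we assume periodicity, uniform ellipticity and positive rates. For $s=0$ the mesh-dependent upper and lower bounds differ by an arbitrarily small power. For $d\ge4$ and $s\le d/2-2$ we prove only the lower bound. The estimator uses $s$ and $C_0$, and we make no claim about the cost of computing it.

\appendix
\section{Auxiliary regularity results}

We use the following classical results. The diffusion matrix is as in Assumption~\ref{A1}, and all constants depend only on the stated coefficient bounds.

\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=*]
\item \emph{Gaussian bounds} \cite{Ar}. A uniformly elliptic divergence-form operator on $\mathbb R^d$ with bounded coefficients and bounded drift has a fundamental solution between $ct^{-d/2}e^{-C|y-y'|^2/t}$ and $Ct^{-d/2}e^{-c|y-y'|^2/t}$ for $0<t\le2$. Our fixed-regime generators have this form because $a$ is Lipschitz.

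\item \emph{Parabolic estimates} \cite[Ch.~IV, \S\S5, 9, 10, and Ch.~II, \S3]{LSU}. Let $\mathcal K$ have the form \eqref{eq:gen}. If $s>0$, let its drift and rates be bounded in $C^s$. If $s=0$, let its drift be bounded in every $L^p$, $p<\infty$, and let its rates be bounded. For smooth initial data and $p>d+2$, the equation $\partial_tv=\mathcal Kv$ has a unique solution in the parabolic Sobolev space $W^{1,2}_p$. If $s>0$, it is also solvable for data in $C^\beta$, and $\|v_t\|_\beta\lesssim\|v_0\|_\beta$ for $t\le2$. Put $Q_r=(t-r^2,t]\times B(y,r)$, with $r\lesssim1$. In both cases, every $W^{1,2}_p$ solution on $Q_{2r}\times S$ satisfies
\begin{equation}\label{eq:interior}
r^\beta[v_t]_{C^\beta(B(y,r))}+r^{-d}\int_{Q_r\times S}|\nabla^2v|\lesssim\sup_{Q_{2r}\times S}|v|.
\end{equation}
For $s>0$ this is the rescaled interior Schauder estimate. For $s=0$ it is the rescaled interior $L^p$ estimate followed by the Sobolev embedding, with $2-(d+2)/p>\beta$. The cited statements are scalar. They apply componentwise here, since the coupling has order zero and is absorbed with the other lower-order terms.

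\item \emph{Stationary densities.} A bounded solution of the stationary equations
\[
\tfrac12\dv\dv(a\varpi_\ell)-\dv(b\varpi_\ell)
+\sum_{\ell'\ne\ell}(q_{\ell'\ell}\varpi_{\ell'}-q_{\ell\ell'}\varpi_\ell)=0,\qquad\ell\in S,
\]
with $\varpi_\ell=\varpi(\cdot,\ell)\asymp1$, is bounded in $W^{1,p}$ for every $p<\infty$ \cite[Ch.~1]{BKRS}. If $s>0$, the Schauder estimates for the same equations in divergence form bound it in $C^{s+1}$ \cite[\S8.11 and \S6.4]{GT}.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Ar} D.~G. Aronson, \emph{Non-negative solutions of linear parabolic equations}, Ann. Scuola Norm. Sup. Pisa \textbf{22} (1968), 607--694.

\bibitem{Bi} P.~Billingsley, \emph{The Lindeberg--L\'evy theorem for martingales}, Proc. Amer. Math. Soc. \textbf{12} (1961), 788--792.

\bibitem{BKRS} V.~I. Bogachev, N.~V. Krylov, M.~R\"ockner and S.~V. Shaposhnikov, \emph{Fokker--Planck--Kolmogorov Equations}, Amer. Math. Soc., 2015.

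\bibitem{CYH} R.~Chen, L.~Yang and C.~Hafner, \emph{Nonparametric multistep-ahead prediction in time series analysis}, J. R. Stat. Soc. Ser. B \textbf{66} (2004), 669--686.

\bibitem{Cheng} Y.~Cheng, \emph{Nonparametric inference for semigroup blocks of switching diffusions}, arXiv:2607.22183, 2026.

\bibitem{DR} A.~Dalalyan and M.~Rei\ss, \emph{Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case}, Probab. Theory Related Fields \textbf{137} (2007), 25--47.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.

\bibitem{GN} E.~Gin\'e and R.~Nickl, \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}, Cambridge Univ. Press, 2016.

\bibitem{GHR} E.~Gobet, M.~Hoffmann and M.~Rei\ss, \emph{Nonparametric estimation of scalar diffusions based on low frequency data}, Ann. Statist. \textbf{32} (2004), 2223--2253.

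\bibitem{HS} L.~P. Hansen and J.~A. Scheinkman, \emph{Back to the future: generating moment implications for continuous-time Markov processes}, Econometrica \textbf{63} (1995), 767--804.

\bibitem{KU} N.~Kallus and M.~Uehara, \emph{Double reinforcement learning for efficient off-policy evaluation in Markov decision processes}, J. Mach. Learn. Res. \textbf{21} (2020), paper 167.

\bibitem{Kr} D.~Kristensen, \emph{Estimation of partial differential equations with applications in finance}, J. Econometrics \textbf{144} (2008), 392--408.

\bibitem{Ku} Yu.~A. Kutoyants, \emph{Statistical Inference for Ergodic Diffusion Processes}, Springer, 2004.

\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem{LZ} T.~J. Lyons and W.~Zheng, \emph{A crossing estimate for the canonical process on a Dirichlet space and a tightness result}, Ast\'erisque \textbf{157--158} (1988), 249--271.

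\bibitem{Mou} W.~Mou, \emph{Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs}, arXiv:2502.04297, 2025.

\bibitem{Ni} R.~Nickl, \emph{Consistent inference for diffusions from low frequency measurements}, Ann. Statist. \textbf{52} (2024), 519--549.

\bibitem{NR} R.~Nickl and K.~Ray, \emph{Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions}, Ann. Statist. \textbf{48} (2020), 1383--1408.

\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{Ts} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

\bibitem{YZ} G.~Yin and C.~Zhu, \emph{Hybrid Switching Diffusions: Properties and Applications}, Springer, 2010.

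\end{thebibliography}

\end{document}
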